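# A short proof of the invariance of belief net responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hooper (2008) proved that, with a BDe prior and complete data, the posterior distribution of a query is unchanged when a Bayesian network structure is replaced by an equivalent one. His proof rests on Chickering's arc-reversal theorem and on the gamma representation of Dirichlet vectors. This paper gives a short proof that needs neither, and that uses no graphical characterization of equivalence. The posterior mean of the joint distribution is the unique maximizer of a weighted likelihood, so it depends only on the set of distributions that the network represents. By conjugacy, every higher moment is a product of such means. A short proof of Hooper's theorem on finite gamma mixtures is also given.

**Keywords:** Bayesian network, BDe prior, equivalent structures, maximum likelihood, method of moments, query response.

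## 1 Introduction

Different Bayesian networks can describe the same statistical model. Suppose that $A$ records whether it rained overnight, $B$ whether a road is flooded, and $C$ whether a bus is late, and that rain is relevant to the bus only through flooding. Both $\{A \to B \to C\}$ and $\{A \leftarrow B \leftarrow C\}$ express this assumption. Consider the probability that the road is flooded given that the bus is late. Under the first structure this conditional probability, or query, is

$$P\{B=b \mid C=c\}=\frac{\sum_a \theta_a\theta_{b|a}\theta_{c|b}}{\sum_{a,b'} \theta_a\theta_{b'|a}\theta_{c|b'}},$$

where the $\theta$'s are the network parameters. Under the second it is the single parameter $\theta_{b|c}$. With Dirichlet priors and complete data, the second expression has a beta posterior distribution. The distribution of the first is far from evident.

The main theorem of Hooper (2008, Theorem 1), which generalizes a claim of Kleiter (1996), says that the two distributions agree when both priors come from the same BDe weights, and that this holds for every query and every pair of equivalent structures. Hooper reduces the problem to the reversal of one covered arc, which he treats by representing Dirichlet vectors with gamma variables. The reduction is a theorem of Chickering (1995), whose proof in turn uses the characterization of equivalence by skeletons and v-structures (Verma and Pearl, 1990).

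The present paper compares the two structures directly. Beyond the chain rule and the Dirichlet density, the proof uses only the inequality $\log u\le u-1$ and the Weierstrass approximation theorem. Section 2 fixes notation, Section 3 gives the proof, and Section 4 compares it with earlier work. Section 4 also states Hooper's theorem on finite mixtures, which is reproved in the Appendix.

## 2 Notation and assumptions

We mostly follow Hooper's notation. Let $\boldsymbol X$ list a finite set $\mathcal V$ of variables, each with a finite domain, and let $\mathcal A$ be a directed acyclic graph (DAG) on $\mathcal V$. For each variable $C$ and each value $\boldsymbol f$ of its parents there is a probability vector $\boldsymbol\theta_{C|\boldsymbol f}=\langle\theta_{c|\boldsymbol f}\rangle$, called a row. The rows determine the joint distribution $\boldsymbol q=\langle q_{\boldsymbol x}\rangle$ through

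$$q_{\boldsymbol x}=\prod_{C\in\mathcal V}\theta_{c|\boldsymbol f}, \tag{1}$$

where $c$ and $\boldsymbol f$ are the values that $\boldsymbol x$ gives to $C$ and its parents. We say that $\boldsymbol x$ *selects* the parameters appearing in (1). It selects at most one from each row. A query $q_{\boldsymbol h|\boldsymbol e}$ is the conditional probability, computed from $\boldsymbol q$, of $\boldsymbol H=\boldsymbol h$ given $\boldsymbol E=\boldsymbol e$. Here $\boldsymbol H$ and $\boldsymbol E$ are sets of variables, and $\boldsymbol E$ may be empty.

The theorem has three assumptions.

**Dirichlet prior.** The rows are independent Dirichlet vectors with positive weights $\alpha_{c|\boldsymbol f}$. Their joint density is therefore proportional to

$$\prod_{C,\boldsymbol f,c}\theta_{c|\boldsymbol f}^{\,\alpha_{c|\boldsymbol f}-1}, \tag{2}$$

and $\theta_{c|\boldsymbol f}$ has mean $\mu_{c|\boldsymbol f}=\alpha_{c|\boldsymbol f}/\alpha_{\cdot|\boldsymbol f}$. A dot denotes summation over an index.

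**BDe constraints.** There is a positive vector $\boldsymbol\alpha=\langle\alpha_{\boldsymbol x}\rangle$, the BDe weights, such that

$$\alpha_{c|\boldsymbol f}=\sum_{\boldsymbol x\text{ selecting }\theta_{c|\boldsymbol f}}\alpha_{\boldsymbol x}. \tag{3}$$

Write $\mathcal E_{\boldsymbol\alpha}$ for expectation under (2) and (3).

**Complete data.** Each observation is a full value $\boldsymbol x$, with likelihood $q_{\boldsymbol x}$. Multiplying (2) by $q_{\boldsymbol x}$ adds one to the exponent of each selected parameter. By (3), this amounts to replacing $\boldsymbol\alpha$ with $\boldsymbol\alpha+\boldsymbol\delta_{\boldsymbol x}$, where $\boldsymbol\delta_{\boldsymbol x}$ is the unit vector at $\boldsymbol x$. Thus, for bounded measurable $g$,

$$\mathcal E_{\boldsymbol\alpha}\{q_{\boldsymbol x}\,g(\boldsymbol q)\}=\mathcal E_{\boldsymbol\alpha}\{q_{\boldsymbol x}\}\;\mathcal E_{\boldsymbol\alpha+\boldsymbol\delta_{\boldsymbol x}}\{g(\boldsymbol q)\}, \tag{4}$$

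the constant of proportionality being found by taking $g=1$. In particular, the posterior after a complete sample again has the form (2) and (3). Its BDe weights are the prior weights plus the sample counts, whatever the structure.

## 3 Query distributions under equivalent structures

The dependence model of a DAG consists of the conditional independence statements that hold for every distribution of the form (1). Equivalence of two DAGs means equality of their dependence models. Let $\mathcal M(\mathcal A)$ be the set of distributions (1) that have strictly positive rows.

Equivalent structures $\mathcal A$ and $\mathcal B$ satisfy

$$\mathcal M(\mathcal A)=\mathcal M(\mathcal B). \tag{5}$$

To see this, order the variables so that parents in $\mathcal B$ precede their children. Under $\mathcal B$, each variable is independent of its other predecessors given its parents, as one sees by summing the later variables out of (1). By equivalence, these statements hold for any $\boldsymbol p\in\mathcal M(\mathcal A)$. The chain rule in this order then writes $\boldsymbol p$ in the form (1) for $\mathcal B$, with positive rows. Symmetry gives (5).

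One lemma is needed. It is the familiar calculation of a maximum likelihood estimate, applied to the BDe weights as though they were counts.

**Lemma 1.** For every positive $\boldsymbol\alpha$, the mean $\boldsymbol m(\boldsymbol\alpha):=\mathcal E_{\boldsymbol\alpha}\{\boldsymbol q\}$ under $\mathcal A$ is the unique maximizer of $\sum_{\boldsymbol x}\alpha_{\boldsymbol x}\log p_{\boldsymbol x}$ over $\boldsymbol p\in\mathcal M(\mathcal A)$.

**Proof.** The factors in (1) are independent, so $\boldsymbol m=\boldsymbol m(\boldsymbol\alpha)$ is the member of $\mathcal M(\mathcal A)$ with parameters $\mu_{c|\boldsymbol f}$. Let $\boldsymbol p\in\mathcal M(\mathcal A)$ have parameters $t_{c|\boldsymbol f}$. By (1), (3), and $\log u\le u-1$,

$$\sum_{\boldsymbol x}\alpha_{\boldsymbol x}\log\frac{p_{\boldsymbol x}}{m_{\boldsymbol x}}
=\sum_{C,\boldsymbol f,c}\alpha_{c|\boldsymbol f}\log\frac{t_{c|\boldsymbol f}}{\mu_{c|\boldsymbol f}}
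\le\sum_{C,\boldsymbol f}\alpha_{\cdot|\boldsymbol f}\sum_c\,(t_{c|\boldsymbol f}-\mu_{c|\boldsymbol f})=0 .$$

Equality forces $t_{c|\boldsymbol f}=\mu_{c|\boldsymbol f}$ throughout, and hence $\boldsymbol p=\boldsymbol m$. ∎

**Theorem 1** (Hooper, 2008, Theorem 1)**.** Let $\mathcal A$ and $\mathcal B$ be equivalent DAGs whose Dirichlet priors satisfy BDe constraints with the same weight vector. Given complete data, $\boldsymbol q$ has the same posterior distribution under $\mathcal A$ as under $\mathcal B$. Hence so does every query $q_{\boldsymbol h|\boldsymbol e}$.

**Proof.** By (5) and Lemma 1, the two structures have the same mean function $\boldsymbol m(\cdot)$. They also have the same posterior BDe weights $\boldsymbol\alpha$. For any values $\boldsymbol x_1,\dots,\boldsymbol x_n$, not necessarily distinct, repeated use of (4) gives

$$\mathcal E_{\boldsymbol\alpha}\{q_{\boldsymbol x_1}\cdots q_{\boldsymbol x_n}\}=\prod_{i=1}^n m_{\boldsymbol x_i}(\boldsymbol\alpha+\boldsymbol\delta_{\boldsymbol x_1}+\dots+\boldsymbol\delta_{\boldsymbol x_{i-1}}). \tag{6}$$

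Every polynomial in $\boldsymbol q$ therefore has the same expectation under both structures. Since $\boldsymbol q$ lies in a compact simplex, the Weierstrass theorem extends this to all continuous functions, and the two distributions of $\boldsymbol q$ coincide. Finally, a query is the same function of $\boldsymbol q$ under either structure. ∎

**Example 1.** For the two chains in the Introduction, the mean $m_{abc}(\boldsymbol\alpha)$ has the two expressions

$$\frac{\alpha_{a\cdot\cdot}}{\alpha_{\cdot\cdot\cdot}}\,\frac{\alpha_{ab\cdot}}{\alpha_{a\cdot\cdot}}\,\frac{\alpha_{\cdot bc}}{\alpha_{\cdot b\cdot}}
\qquad\text{and}\qquad
\frac{\alpha_{\cdot\cdot c}}{\alpha_{\cdot\cdot\cdot}}\,\frac{\alpha_{\cdot bc}}{\alpha_{\cdot\cdot c}}\,\frac{\alpha_{ab\cdot}}{\alpha_{\cdot b\cdot}} .$$

Here their equality is visible by cancellation. For general structures, Lemma 1 gives the equality without any need to identify the cancelling factors. By Theorem 1, the ratio displayed in the Introduction has the distribution of $\theta_{b|c}$, namely $\mathrm{Beta}(\alpha_{\cdot bc},\alpha_{\cdot\cdot c}-\alpha_{\cdot bc})$.

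Once (5) is known, the graph plays no further part. The argument applies to any two parameterizations of the same set of distributions in which each outcome probability is a product of parameters, at most one from each row, and the weights (3) are positive. Square-free staged trees have this form. Taking all $\alpha_{\boldsymbol x}$ equal in (6) recovers the score equivalence theorem for these trees, which Hughes, Strong and Shenvi (2022) prove by analyzing swap and resize operations.

## 4 Discussion of Theorems 1 and 3 in Hooper (2008)

Hooper observes that Theorem 1 is implicit in the likelihood equivalence of the BDe metric (Heckerman, Geiger and Chickering, 1995). Indeed, the left side of (6) is the marginal likelihood of the sample $\boldsymbol x_1,\dots,\boldsymbol x_n$, so that result and the Weierstrass theorem give another derivation. But likelihood equivalence is itself proved there with the arc-reversal theorem; see Chickering (1995, Theorem 8). Arc reversal is also the method used for related invariance results by Grzegorczyk (2026) and Lauritzen and Zwiernik (2026).

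A different route expresses the log marginal likelihood through the standard imset of the graph (Studený, 2008). One must then prove the combinatorial fact that equivalent graphs have the same imset; see also Hemmecke, Lindner and Studený (2010). Each of these routes establishes a relation between the parent sets of equivalent graphs. Section 3 needs no such relation, and it yields likelihood equivalence as a by-product.

The ingredients of Section 3 are known. Chickering (1995, Section 3.2) notes that the maximized likelihood is invariant almost by definition, although he treats the BDe metric by arc reversal. Closest to our use of Lemma 1 is the work of Duarte, Marigliano and Sturmfels (2021, Proposition 11 and Corollary 16), who use the maximum likelihood estimator, as a function of the counts, to recognize equivalent staged trees. Equation (6) is the usual factorization of a marginal likelihood into successive predictions (Dawid, 1984). The idea that posterior means can determine a prior appears in Diaconis and Ylvisaker (1979). Massam and Wesołowski (2016) use moments to compare Dirichlet priors on moral DAGs with a common decomposable skeleton. The contribution here is the observation that uniqueness of the maximizer, combined with (6), replaces the graph theory altogether. We are not aware of an earlier proof along these lines.

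Moments also shorten the proof of Hooper's Theorem 3, which he uses in his criticism of Kleiter's other claims. Let $\mathrm{Gam}(a)$ denote the gamma distribution with shape $a$ and unit scale. A *finite shape mixture* is a distribution $\sum_a w(a)\,\mathrm{Gam}(a)$, where $w$ is a probability mass function with finite support in $(0,\infty)$.

**Theorem 2** (Hooper, 2008, Theorem 3)**.** Let $\zeta=\gamma\theta$, where $\theta\sim\mathrm{Beta}(\alpha_1,\alpha_2)$ and $\gamma\sim\mathrm{Gam}(\alpha_3)$ are independent, and let $\Delta=\alpha_3-\alpha_1-\alpha_2$. Then the law of $\zeta$ is a finite shape mixture exactly when $\Delta\in\{0,1,2,\dots\}$. For $\Delta=0$ it is $\mathrm{Gam}(\alpha_1)$.

The original proof transforms an integral for the density, applies uniqueness of Laplace transforms, and then excludes negative and nonintegral $\Delta$ by separate arguments. The Appendix reads both directions from one recurrence. The use of moments for beta–gamma products is standard; see, e.g., Dufresne (2010).

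## 5 Appendix: Proof of Theorem 2

Write $(a)_n=a(a+1)\cdots(a+n-1)$ for the $n$th moment of $\mathrm{Gam}(a)$. The moments of $\zeta$ are $(\alpha_1)_n(\alpha_3)_n/(\alpha_1+\alpha_2)_n$. They form the unique solution, with $M_0=1$, of

$$(\alpha_1+\alpha_2+n)M_{n+1}=(\alpha_1+n)(\alpha_3+n)M_n,\qquad n\ge0. \tag{7}$$

Since $0\le\zeta\le\gamma$, the moment generating function of $\zeta$ is finite near zero, so these moments determine its law. Hence $\zeta$ has the mixture distribution with weights $w$ if and only if $M_n=\sum_a w(a)(a)_n$ satisfies (7).

Using $(a)_{n+1}=(a+n)(a)_n=a(a+1)_n$, we obtain the identity

$$\begin{aligned}&(\alpha_1+\alpha_2+n)(a)_{n+1}-(\alpha_1+n)(\alpha_3+n)(a)_n\\&\qquad=a(a-\alpha_1-\Delta)\,(a+1)_n-(a-\alpha_1)(a-\alpha_3)\,(a)_n .\end{aligned}$$

The sequences $n\mapsto(a)_n$ for $a>0$ are linearly independent, because $(a)_n/(b)_n\to0$ when $a<b$. Multiply the identity by $w(a)$, sum over $a$, and collect the coefficient of each sequence. This shows that (7) is equivalent to

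$$a(a-\alpha_1-\Delta)\,w(a)=(a+1-\alpha_1)(a+1-\alpha_3)\,w(a+1)\quad\text{for all }a>-1, \tag{8}$$

where $w$ is zero off its support.

Suppose that (8) holds, and let $b$ be the largest point of the support. Taking $a=b$ gives $b=\alpha_1+\Delta$, which is less than $\alpha_3$. Let $k$ be the least nonnegative integer with $w(b-k-1)=0$. Then $w(b-k)>0$, and taking $a=b-k-1$ gives $b-k\in\{\alpha_1,\alpha_3\}$. As $b<\alpha_3$, we must have $b-k=\alpha_1$. Thus $\Delta=k$.

Conversely, let $\Delta$ be a nonnegative integer and seek $w$ supported on $\{\alpha_1,\alpha_1+1,\dots,\alpha_1+\Delta\}$. Both sides of (8) then vanish unless $a=\alpha_1+k$ for an integer $0\le k<\Delta$. For those values, (8) reads

$$\frac{w(\alpha_1+k+1)}{w(\alpha_1+k)}=\frac{(\alpha_1+k)(\Delta-k)}{(k+1)(\alpha_2+\Delta-k-1)} .$$

These ratios are positive, so after normalization they define a probability mass function satisfying (8). When $\Delta=0$, all of its mass is at $\alpha_1$. ∎

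## References

Chickering, D. M. (1995). "A transformational characterization of equivalent Bayesian network structures." In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 87–98.

Dawid, A. P. (1984). "Statistical theory: the prequential approach." *Journal of the Royal Statistical Society, Series A* 147: 278–292.

Diaconis, P. and Ylvisaker, D. (1979). "Conjugate priors for exponential families." *The Annals of Statistics* 7: 269–281.

Duarte, E., Marigliano, O. and Sturmfels, B. (2021). "Discrete statistical models with rational maximum likelihood estimator." *Bernoulli* 27: 135–154. arXiv:1903.06110.

Dufresne, D. (2010). "G distributions and the beta-gamma algebra." *Electronic Journal of Probability* 15: 2163–2199.

Grzegorczyk, M. (2026). "A robust BGe score for Gaussian Bayesian network structure learning via scale mixtures." arXiv:2611.37633.

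Heckerman, D., Geiger, D. and Chickering, D. M. (1995). "Learning Bayesian networks: the combination of knowledge and statistical data." *Machine Learning* 20: 197–243.

Hemmecke, R., Lindner, S. and Studený, M. (2010). "Learning restricted Bayesian network structures." arXiv:1011.6664.

Hooper, P. M. (2008). "Exact distribution theory for belief net responses." *Bayesian Analysis* 3: 615–624.

Hughes, C., Strong, P. and Shenvi, A. (2022). "Score equivalence for staged trees." arXiv:2206.15322.

Kleiter, G. D. (1996). "Propagating imprecise probabilities in Bayesian networks." *Artificial Intelligence* 88: 143–161.

Lauritzen, S. and Zwiernik, P. (2026). "Bayesian networks of density operators." arXiv:2607.27876.

Massam, H. and Wesołowski, J. (2016). "A new prior for discrete DAG models with a restricted set of directions." *The Annals of Statistics* 44: 1010–1037. arXiv:1412.0972.

Studený, M. (2008). "Mathematical aspects of learning Bayesian networks: Bayesian quality criteria." Research report, Institute of Information Theory and Automation, Prague.

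Verma, T. and Pearl, J. (1990). "Equivalence and synthesis of causal models." In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*.
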